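# Convergence of the iterates of the trust-funnel method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trust-funnel method solves equality constrained problems without a penalty function or a filter. Its limit points are known to be critical if second derivatives are bounded, the Jacobian is regular near feasibility, and no subsequence approaches infeasible stationarity. We first obtain this conclusion with bounded, uniformly continuous first derivatives only, and we bound the number of iterations when the radii grow at a limited rate. We then consider analytic or semialgebraic problems, under the same regularity condition, with bounded iterates and with steps bounded by multiples of their criticality measures. If the function $\omega_t$ that triggers tangential steps satisfies $\int_0^1\log(1/t)\,\omega_t(t)^{-1}dt<\infty$, the iterates follow a path of finite length to a single point, which is either critical or an infeasible stationary point. Whenever the integral diverges, there is an admissible run whose limit points fill a segment.

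**Keywords:** Nonlinear optimization, equality constraints, trust funnel, convergence of iterates, Łojasiewicz inequality, complexity.

## Context

Gould, Robinson and Toint (2011), abbreviated GRT below, corrected the algorithm and the analysis of Gould and Toint (2010). Their main result, Theorem 3.30, says that either a subsequence approaches infeasible stationarity, or the constraint violation and the projected gradient both tend to zero. In the first case it gives no information on the other iterates. In neither case does it say that the iterates converge, or how long the method takes to reach a given accuracy. This paper addresses these three points for the same algorithm. No result of GRT is assumed.

## 1 Introduction

We study the problem

$$\min_x f(x)\quad\text{subject to}\quad c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are continuously differentiable, with gradient $g$ and Jacobian $J$. A point $x$ is *first-order critical* if $c(x)=0$ and $g(x)+J(x)^Ty=0$ for some $y$. It is an *infeasible stationary point* if $J(x)^Tc(x)=0$ and $c(x)\ne0$.

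Funnel methods have developed in several directions since GRT. Curtis, Gould, Robinson and Toint (2017) and Kiessling, Leyffer and Vanaret (2024) treat inequalities. Curtis, Robinson and Samadi (2018) bound the complexity of a two-phase variant, but make no such claim for the original method. Gratton and Toint (2025) and Bellavia, Gratton, Morini and Toint (2026) obtain $O(\epsilon^{-2})$ bounds for simplified funnel-type methods with full-rank Jacobians. The same order is known for a sequential quadratic programming (SQP) method with a merit function (Curtis, O'Neill and Robinson, 2024), and better orders are possible with second derivatives (Dimou and O'Neill, 2026). These complexity results use Lipschitz continuous derivatives, and they concern criticality measures rather than the iterates.

Convergence of iterates is usually derived from the inequality of Łojasiewicz (1963). Absil, Mahony and Andrews (2005) and Noll and Rondepierre (2013) do so for unconstrained trust-region methods. The closest constrained result is that of Bolte and Pauwels (2016), who prove convergence of SQP methods for inequality constraints. They minimize strongly convex upper models exactly, and their penalty methods need a qualification condition that excludes infeasible stationary points. Related results for Lagrangian, penalty and safeguarded methods are due to Bolte, Sabach and Teboulle (2018), El Bourkhissi and Necoara (2023), Xu, Li and Pong (2026) and Xie and Li (2026). Such analyses are built around a potential function with a descent property, possibly over a window of fixed length as in Qian and Pan (2022). The trust-funnel method does not supply one. Some of its iterations increase $f$, others increase $\|c\|$, and the two kinds may alternate for ever.

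We prove three results.

1. The conclusion of GRT holds without second derivatives or Lipschitz conditions (Theorem 3.7). It comes with a complexity bound for every modulus of continuity of $g$ and $J$ (Theorem 3.5).

2. Suppose that the data are analytic or semialgebraic, the iterates and model Hessians are bounded, the Jacobian is regular near feasibility, and the steps obey the size restriction AS5 below. Then the iterates converge provided that
$$\int_0^1\frac{\log(1/t)}{\omega_t(t)}\,dt<\infty \tag{1.2}$$
(Theorem 3.11). Inexact steps, indefinite models and infeasible limits are all allowed. Condition (1.2) can be dropped if $J$ is locally Lipschitz and two optional features of the algorithm are not used.

3. Condition (1.2) cannot be weakened (Theorem 3.12). In particular, a linear $\omega_t$ does not guarantee convergence.

We know of no earlier convergence theorem for the iterates of a funnel method that allows non-isolated critical points. Unlike Bolte and Pauwels, we do not treat inequalities and we give no rate for the distance to the limit.

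Section 2 recalls the algorithm, Section 3 contains the analysis, and Section 4 concludes.

## 2 The trust-funnel algorithm

Norms are Euclidean, and a subscript $k$ denotes evaluation at the iterate $x_k$. Let $\theta(x)=\frac12\|c(x)\|^2$. The method maintains a bound $\theta_k^{\max}$ on $\theta_k$ and two radii $\Delta_k^f$ and $\Delta_k^c$. We write

$$h_k=\|c_k\|,\quad a_k=\|J_k^Tc_k\|,\quad w_k=\sqrt{2\theta_k^{\max}},\quad p_k=\|P_kg_k\|,\quad \Delta_k=\min[\Delta_k^f,\Delta_k^c],$$

where $P_k$ is the orthogonal projector onto the nullspace of $J_k$.

The parameters $\kappa_{\rm B},\kappa_{\rm tC},\kappa_\delta,\kappa_{\rm tt},\kappa_{\rm tg},\kappa_{\theta\theta},\kappa_\omega,\kappa_{\rm tx1},\kappa_{\rm tx2},\kappa_{\Delta\rm cc}$ lie in $(0,1)$. The others satisfy $\kappa_{\rm nC}\in(0,\frac12]$, $\kappa_{\rm cn}\in(0,1-\kappa_{\rm tg}]$, $\kappa_{\rm n}\ge1$, $\kappa_{\mathcal{CS}},\kappa_{\rm cr}>1$, $\kappa_\Delta,\kappa_{\rm ca}>0$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1$.

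The functions $\omega_n,\omega_y,\omega_t:\mathbb R_+\to\mathbb R_+$ are continuous and vanish at zero. The last two are nondecreasing, $\omega_t(t)>0$ for $t>0$, and $\omega_t(\omega_n(t))\le\kappa_\omega t$ for $t\geq 0$.

### 2.1 The normal step

A normal step is a vector $n_k$ such that

$$\|n_k\|\le\min[\Delta_k^c,\kappa_{\rm n}h_k],\qquad
\delta_k^{c,n}\stackrel{\rm def}{=}\theta_k-\tfrac12\|c_k+J_kn_k\|^2\ge\kappa_{\rm nC}\,a_k\min\Big[\frac{a_k}{1+\|J_k\|^2},\Delta_k^c\Big]. \tag{2.1}$$

It must be computed if

$$k=0\quad\text{or}\quad h_k>\omega_n(\pi_{k-1})\quad\text{or}\quad\theta_k>\kappa_{\theta\theta}\theta_k^{\max}, \tag{2.2}$$

where $\pi_k$ is defined below. Otherwise it may be skipped, and then $n_k=0$.

### 2.2 The tangential step

Given a symmetric matrix $G_k$, let $m_k(s)=f_k+\langle g_k,s\rangle+\frac12\langle s,G_ks\rangle$ and $g_k^{\rm N}=g_k+G_kn_k$. If

$$\|n_k\|\le\kappa_{\rm B}\Delta_k, \tag{2.3}$$

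the method finds multipliers $y_k$ and a residual $r_k=g_k^{\rm N}+J_k^Ty_k$ with

$$\|y_k+(J_k^T)^\dagger g_k^{\rm N}\|\le\omega_y(h_k),\qquad\langle g_k^{\rm N},r_k\rangle\ge0, \tag{2.4}$$

where $\dagger$ denotes the pseudoinverse. It sets $\pi_k=\langle g_k^{\rm N},r_k\rangle/\|r_k\|$, with $\pi_k=0$ if $r_k=0$. When (2.3) fails, $\pi_k$ may be given any nonnegative value.

If (2.3) holds and

$$\pi_k>\omega_t(h_k), \tag{2.5}$$

a tangential step $t_k$ is computed so that $s_k=n_k+t_k$ satisfies

$$\|s_k\|\le\Delta_k,\qquad\delta_k^{f,t}\stackrel{\rm def}{=}m_k(n_k)-m_k(s_k)\ge\kappa_{\rm tC}\,\pi_k\min\Big[\frac{\pi_k}{1+\|G_k\|},\Delta_k\Big]. \tag{2.6}$$

The step must also satisfy either

$$\delta_k^c\stackrel{\rm def}{=}\theta_k-\tfrac12\|c_k+J_ks_k\|^2\ge(1-\kappa_{\rm tg})\delta_k^{c,n}, \tag{2.7}$$

or both of

$$\delta_k^f\stackrel{\rm def}{=}m_k(0)-m_k(s_k)\ge\kappa_\delta\delta_k^{f,t}, \tag{2.8}$$

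$$\|s_k\|\le\kappa_\Delta\sqrt{\theta_k^{\max}}\quad\text{and}\quad\tfrac12\|c_k+J_ks_k\|^2\le\kappa_{\rm tt}\theta_k^{\max}. \tag{2.9}$$

It is discarded if $\|t_k\|>\kappa_{\mathcal{CS}}\|n_k\|$ and (2.8) fails. If it is discarded or not computed, then $t_k=0$ and $s_k=n_k$, so that (2.7) holds. In all cases $\|s_k\|\le\Delta_k^c$, and the trial point is $x_k^+=x_k+s_k$.

### 2.3 Iteration types

Iteration $k$ is a *$y$-iteration* if $n_k=t_k=0$. It is an *$f$-iteration* if $t_k\ne0$, (2.8) holds and

$$\theta(x_k^+)\le\theta_k^{\max}. \tag{2.10}$$

Otherwise it is a *$c$-iteration*. An $f$-iteration is *successful* if $\rho_k^f=(f_k-f(x_k^+))/\delta_k^f\ge\eta_1$. A $c$-iteration is *successful* if

$$n_k\ne0,\qquad\delta_k^c\ge\kappa_{\rm cn}\delta_k^{c,n},\qquad\theta_k-\theta(x_k^+)\ge\eta_1\delta_k^c. \tag{2.11}$$

The sets of $f$-iterations, $c$-iterations and successful iterations are denoted by $\mathcal F$, $\mathcal C$ and $\mathcal S$.

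### 2.4 The algorithm

**Algorithm 2.1: Trust-funnel algorithm (GRT).** Quantities not mentioned in a step are left unchanged.

**Step 0.** Choose $x_0$ and positive radii. Set $\theta_0^{\max}=\max[\kappa_{\rm ca},\kappa_{\rm cr}\theta_0]$ and $k=0$.

**Step 1.** Stop if $a_k=0<h_k$. Otherwise determine $n_k$ and $t_k$ as above.

**Step 2.** If $k\in\mathcal S$, set $x_{k+1}=x_k^+$ and choose $\Delta_{k+1}^c\ge\max[\Delta_k^c,\kappa_{\Delta\rm cc}a_{k+1}]$.

**Step 3.** If $k\in\mathcal F$, choose $\Delta_{k+1}^f/\Delta_k^f$ in $[1,\infty)$ if $\rho_k^f\ge\eta_2$, in $[\gamma_2,1]$ if $\eta_1\le\rho_k^f<\eta_2$, and in $[\gamma_1,\gamma_2]$ otherwise.

**Step 4.** If $k\in\mathcal C\setminus\mathcal S$, choose $\Delta_{k+1}^c/\Delta_k^c\in[\gamma_1,\gamma_2]$. If $k\in\mathcal C\cap\mathcal S$, set

$$\theta_{k+1}^{\max}=\max\big[\kappa_{\rm tx1}\theta_k^{\max},\ \theta_k-(1-\kappa_{\rm tx2})(\theta_k-\theta_{k+1})\big]. \tag{2.12}$$

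**Step 5.** Increase $k$ by one and return to Step 1.

GRT impose a few further restrictions, such as the form of $G_k$ and a bound on $\|r_k\|/\|g_k^{\rm N}\|$. We do not need them, so our positive results cover their algorithm.

**Lemma 2.1** *(i) The sequence $\{w_k\}$ is positive and nonincreasing, and $h_k\le w_k$. If $k\in\mathcal C\cap\mathcal S$, then $h_{k+1}<h_k$ and (2.10) holds.*

*(ii) If $k\in\mathcal C$ and (2.10) holds, then $n_k\ne0$, $\|s_k\|\le(1+\kappa_{\mathcal{CS}})\|n_k\|$ and (2.7) holds.*

**Proof.** If $k\in\mathcal C\cap\mathcal S$, then $n_k\ne0$. Hence $h_k>0$, and $a_k>0$ by Step 1. Thus (2.1) and (2.11) give $\theta_{k+1}<\theta_k$. Part (i) follows by induction from (2.10) and (2.12).

In part (ii), either $t_k=0$ or (2.8) fails, because $k\notin\mathcal F$. If $t_k=0$, then $n_k\neq0$ and the claims are clear. Otherwise $t_k$ was computed to satisfy (2.7) and was not discarded, so $0<\|t_k\|\le\kappa_{\mathcal{CS}}\|n_k\|$. □

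## 3 Global convergence of the iterates

### 3.1 Assumptions and preliminaries

**AS1.** There are constants $\kappa_{\rm H}$ and $f_{\rm low}$ such that $\max[\|g_k\|,\|J_k\|,\|G_k\|]\le\kappa_{\rm H}$ and $f_k\ge f_{\rm low}$ for all $k$.

**AS2.** There is a nondecreasing function $\varrho:(0,1]\to(0,1]$, with $\varrho(\tau)\le\tau$, such that
$$\|g(x)-g(x')\|+\|J(x)-J(x')\|\le\tau$$
whenever $x$ and $x'$ are joined by a path of length at most $\varrho(\tau)$ in $\bigcup_k[x_k,x_k^+]$.

**AS3.** There are $\kappa_{\rm c},\kappa_{\rm J}>0$ such that, whenever $h_k\le\kappa_{\rm c}$, the nonzero singular values of $J_k$ are at least $\kappa_{\rm J}$ and $a_k\ge\kappa_{\rm J}h_k$.

Assumptions (3.1) and (3.2) of GRT imply AS1, and AS2 with a linear $\varrho$. AS3 is their condition (3.13) in the form in which they use it, for instance in their Lemma 3.14. Its second part follows from the first when $J_k$ has full row rank.

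AS1 and AS2 are in force throughout Sections 3.1 to 3.3. The letters $\kappa$ and $C$ denote positive constants that may change from one occurrence to the next. They never depend on $k$, or on the quantities $K,\epsilon,\tau,\lambda$ introduced below.

**Lemma 3.1** *If $\|s_k\|\le\varrho(\tau)$, then*
$$\|c(x_k^+)-c_k-J_ks_k\|\le\tau\|s_k\|,\qquad|f(x_k^+)-m_k(s_k)|\le C\tau\|s_k\|. \tag{3.1}$$
*Every computed tangential step satisfies*
$$\delta_k^{f,t}\ge\kappa\pi_k\min[\pi_k,\Delta_k],\qquad|\delta_k^f-\delta_k^{f,t}|\le Ch_k. \tag{3.2}$$
*Moreover,*
$$f_k-f_{k+1}\ge\kappa\pi_k\min[\pi_k,\Delta_k]\qquad(k\in\mathcal F\cap\mathcal S), \tag{3.3}$$
$$|f_k-f_{k+1}|\le C\|s_k\|\quad\text{and}\quad\|s_k\|\le Ch_k\qquad(k\in\mathcal C\cap\mathcal S). \tag{3.4}$$
*Finally, if (2.3) holds, then $\pi_k\le\|g_k^{\rm N}\|\le C$ and*
$$p_k\le\|g_k+J_k^Ty_k\|\le\|r_k\|+Ch_k,\qquad\|r_k\|\le\pi_k+C\sqrt{\omega_y(h_k)}. \tag{3.5}$$

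**Proof.** Integration along $[x_k,x_k^+]$ gives (3.1), since $\|s_k\|\le\tau$. The bounds (3.2) and (3.3), the bound on $g_k^{\rm N}$ and the first part of (3.5) follow from (2.6), (2.8), AS1 and $\|n_k\|\le\kappa_{\rm n}h_k\le\kappa_{\rm n}w_0$.

For $k\in\mathcal C\cap\mathcal S$, Lemma 2.1 gives $\|s_k\|\le Ch_k\le C$. By AS2, $\|g\|\le\kappa_{\rm H}+1+\|s_k\|/\varrho(1)$ on $[x_k,x_k^+]$. This proves (3.4).

For the last bound, write $r_k=P_kg_k^{\rm N}+e$ with $e=J_k^T(y_k+(J_k^T)^\dagger g_k^{\rm N})$. The two terms are orthogonal, and $\|e\|\le\kappa_{\rm H}\omega_y(h_k)\le C$. Hence
$$\|r_k\|^2=\langle g_k^{\rm N},r_k\rangle-\langle g_k^{\rm N},e\rangle+\|e\|^2\le\pi_k\|r_k\|+C\omega_y(h_k),$$
which implies the claim. □

### 3.2 A quantitative "limit inferior" result

Fix $\sigma>0$, and call iteration $k$ *regular* if $a_k\ge\sigma h_k$. AS3 is not used in this section. The constants depend only on $\sigma$, $\kappa_{\rm H}$, $\varrho$, $f_0-f_{\rm low}$, $w_0$, the initial radii and the algorithmic parameters.

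Let $\bar h_k=\|c_k+J_ks_k\|$. Consider a regular iteration at which the normal step is computed and (2.7) holds. Then $\bar h_k\le h_k$ and $h_k(h_k-\bar h_k)\ge\delta_k^c\ge\kappa h_k\min[h_k,\Delta_k^c]$, so that

$$h_k-\bar h_k\ge\kappa\min[h_k,\Delta_k^c]. \tag{3.6}$$

We compare norms rather than their squares, which is what makes second derivatives unnecessary.

**Lemma 3.2** *There is a $\kappa_1\in(0,1)$ such that a regular $c$-iteration is successful whenever $\Delta_k^c\le\min[\varrho(\tau),\kappa_1w_k/\tau]$ for some $\tau\in(0,\kappa_1]$.*

**Proof.** We first show that $\bar h_k\le w_k-\kappa\min[w_k,\Delta_k^c]$. If (2.9) holds, or if (2.7) holds and $\theta_k\le\kappa_{\theta\theta}\theta_k^{\max}$, this follows from $\bar h_k^2\le\max[\kappa_{\rm tt},\kappa_{\theta\theta}]w_k^2$. In the remaining case (2.7) holds, $h_k>\sqrt{\kappa_{\theta\theta}}\,w_k$, and the normal step is computed because of (2.2). The claim then follows from (3.6).

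Let $h_k^+=\|c(x_k^+)\|$. By (3.1),
$$h_k^+\le\bar h_k+\tau\Delta_k^c\le\bar h_k+\kappa_1\min[w_k,\Delta_k^c].$$
Thus (2.10) holds if $\kappa_1$ is small enough. Lemma 2.1(ii) now gives $n_k\ne0$, (2.7) and $\|s_k\|\le C\min[h_k,\Delta_k^c]$. In particular, the first two conditions of (2.11) hold.

Reducing $\kappa_1$ if necessary, we obtain from (3.1) and (3.6) that
$$h_k^+-\bar h_k\le C\kappa_1\min[h_k,\Delta_k^c]\le(1-\eta_1)(h_k-\bar h_k).$$
Hence $h_k^+\le(1-\eta_1)h_k+\eta_1\bar h_k$. By convexity, $(h_k^+)^2\le(1-\eta_1)h_k^2+\eta_1\bar h_k^2$, which is the third condition of (2.11). □

The next lemma extends Lemmas 3.28 and 3.29 of GRT to the present assumptions.

**Lemma 3.3** *Suppose that all iterations $k<K$ are regular, where $K\le\infty$. Then, for every index $k\le K$ and every $\tau\in(0,\kappa_1]$,*
$$\Delta_k^c\ge\kappa\min[\varrho(\tau),w_k/\tau]\quad\text{and}\quad\Delta_k^c\ge\kappa w_k. \tag{3.7}$$
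*There is a constant $q\in(0,1)$ such that*
$$w_{k+1}\le q\,w_k\qquad(k\in\mathcal C\cap\mathcal S,\ k<K), \tag{3.8}$$
*and*
$$\sum_{k\in\mathcal C\cap\mathcal S,\,k<K}\|s_k\|+\sum_{k\in\mathcal F\cap\mathcal S,\,k<K}\pi_k\min[\pi_k,\Delta_k]\le C. \tag{3.9}$$

**Proof.** The radius $\Delta_k^c$ decreases only at unsuccessful $c$-iterations, and $w_k$ never increases. Lemma 3.2 and induction give
$$\Delta_k^c\ge\min[\Delta_0^c,\gamma_1\varrho(\tau),\gamma_1\kappa_1w_k/\tau].$$
This implies the first bound of (3.7), since $\varrho\le1$. The second follows by taking $\tau=\kappa_1$ and using $w_k\le w_0$.

For $k\in\mathcal C\cap\mathcal S$, (2.11), (2.1) and (3.7) give $\theta_k-\theta_{k+1}\ge\kappa h_k\min[h_k,\Delta_k^c]\ge\kappa\theta_k$. Then (2.12) implies (3.8). By (3.4), the first sum in (3.9) is dominated by a geometric series, and so is the total increase of $f$ at $c$-iterations. The bound on the second sum follows from (3.3) and $f_k\ge f_{\rm low}$. □

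We measure criticality by
$$\chi_k=\max[\pi_k,\omega_t(h_k)]\ \text{ if (2.3) holds},\qquad\chi_k=+\infty\ \text{ otherwise}.$$
By (3.5), a small $\chi_k$ means that $h_k$ and $\|g_k+J_k^Ty_k\|$ are both small. We now show that the funnel cannot become narrow before $\chi_k$ becomes small. This sharpens the argument of Lemma 3.21 in GRT.

**Lemma 3.4** *There is a $\lambda\in(0,\kappa_1]$ with the following property. Let*
$$\epsilon\in(0,1],\qquad0<\tau\le\lambda\epsilon,\qquad\omega_t(\tau\varrho(\tau))<\epsilon, \tag{3.10}$$
*and suppose that all iterations $k<K$ are regular with $\chi_k\ge\epsilon$. Then $w_k\ge\kappa\tau\varrho(\tau)$ and $\Delta_k\ge\kappa\varrho(\tau)$ for every index $k\le K$.*

**Proof.** At an $f$-iteration $k<K$ we have $\pi_k=\chi_k\ge\epsilon\ge\varrho(\tau)$. If also $\Delta_k^f\le\varrho(\tau)$, then (2.8), (3.1) and (3.2) give
$$|1-\rho_k^f|\le\frac{C\tau\Delta_k}{\epsilon\Delta_k}\le C\lambda\le1-\eta_2$$
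for small $\lambda$. Hence $\Delta_k^f\ge\min[\Delta_0^f,\gamma_1\varrho(\tau)]$ for $k\le K$. Together with (3.7), this gives
$$\Delta_k\ge\kappa\min[\varrho(\tau),w_k/\tau]. \tag{3.11}$$

Suppose that some $k\in\mathcal C\cap\mathcal S$ with $k<K$ has $w_k\le\tau\varrho(\tau)$. Then $w_k/\tau\le\varrho(\tau)\le\epsilon$, and therefore
$$\min[\epsilon,\Delta_k]\ge\kappa w_k/\tau\ge\kappa w_k/(\lambda\epsilon).$$
Since $\|n_k\|\le\kappa_{\rm n}w_k$, condition (2.3) holds for small $\lambda$. Since $\omega_t(h_k)<\epsilon\le\chi_k$, we have $\pi_k\ge\epsilon$, and (2.5) holds. A nonzero tangential step is therefore computed. By (3.2), it satisfies
$$\delta_k^{f,t}\ge\kappa w_k/\lambda,\qquad|\delta_k^f-\delta_k^{f,t}|\le Cw_k.$$
For small $\lambda$ this implies (2.8), so the step is kept. As (2.10) holds by Lemma 2.1, we get $k\in\mathcal F$, a contradiction.

Thus $w_k$ is reduced only when it exceeds $\tau\varrho(\tau)$. By (2.12), $w_k\ge\min[w_0,\sqrt{\kappa_{\rm tx1}}\,\tau\varrho(\tau)]$. Substitution in (3.11) completes the proof. □

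**Theorem 3.5** *Suppose that AS1, AS2 and (3.10) hold, and let $K$ be the first index with $a_K<\sigma h_K$ or $\chi_K<\epsilon$. Then $K$ is finite, and at most $C/(\epsilon\varrho(\tau))$ successful iterations precede it. If, for some $\gamma_3\ge1$ and all $k$,*
$$\Delta_{k+1}^f\le\gamma_3\Delta_k^f,\qquad\Delta_{k+1}^c\le\gamma_3\max[\Delta_k^c,a_{k+1}], \tag{3.12}$$
*then*
$$K\le\frac{C}{\epsilon\,\varrho(\tau)}.$$

**Proof.** We consider iterations before $K$, allowing $K=\infty$ for the moment. By Lemma 3.4, each term of the second sum in (3.9) is at least $\kappa\epsilon\varrho(\tau)$. This bounds the number of successful $f$-iterations. By (3.8) and $w_k\ge\kappa\varrho(\tau)^2$, there are at most $C(1+\log(1/\varrho(\tau)))$ successful $c$-iterations. The number $N$ of successful iterations therefore satisfies the stated bound.

The product $\Delta_k^f\Delta_k^c$ is at least $\kappa\varrho(\tau)^2$. It increases only at successful iterations, and it is multiplied by at most $\gamma_2$ at each unsuccessful $f$- or $c$-iteration. There are thus finitely many of the latter. Under (3.12), a successful iteration multiplies the product by at most $C$, because $a_{k+1}\le\kappa_{\rm H}w_k\le C\Delta_k^c$. The number of unsuccessful $f$- and $c$-iterations is then at most $C(1+N+\log(1/\varrho(\tau)))$.

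Finally, let $k<K$ be a $y$-iteration. Then (2.3) holds. Condition (2.5) fails, since otherwise a nonzero tangential step with $\delta_k^f=\delta_k^{f,t}$ would be computed and kept. Hence $\pi_k\le\omega_t(h_k)=\chi_k$, so that $h_k>0$ and $a_k>0$. As $n_k=0$ violates (2.1), condition (2.2) fails, and
$$0<\omega_t(h_k)\le\omega_t(\omega_n(\pi_{k-1}))\le\kappa_\omega\pi_{k-1}.$$
If $k-1$ were also a $y$-iteration, we would have $\pi_{k-1}\le\omega_t(h_{k-1})=\omega_t(h_k)$, which is impossible. No two $y$-iterations before $K$ are therefore consecutive, and both conclusions on $K$ follow. □

### 3.3 A true "limit" result

We say that a run has *finite length* if $\sum_k\|x_{k+1}-x_k\|<\infty$. The next proof uses the classical argument for passing from a limit inferior to a limit (see Theorem 6.4.6 of Conn, Gould and Toint, 2000).

**Lemma 3.6** *Suppose that AS1–AS3 hold, that the algorithm does not stop, and that $\sum_{k\in\mathcal C\cap\mathcal S}\|s_k\|<\infty$. Then $\{f_k\}$ converges. Moreover, either the run has finite length, or $h_k\to0$ and $p_k\to0$.*

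**Proof.** By (3.4), the increases of $f$ are summable. Hence $\{f_k\}$ converges and its decreases are also summable. By (3.3) and (2.6), for every $\epsilon>0$, the successful $f$-iterations with $\pi_k\ge\epsilon$ have finite total length.

Suppose that $h_k\ge2\epsilon$ infinitely often. An $f$-iteration with $h_k\ge\epsilon$ has $\pi_k>\omega_t(\epsilon)>0$, so
$$\sum_{k:\,h_k\ge\epsilon}\|x_{k+1}-x_k\|<\infty.$$
By AS1 and AS2, there is a $d>0$ such that $|h_j-h_k|\le\epsilon$ whenever the path of iterates from $x_k$ to $x_j$ has length at most $d$. Choose $k$ with $h_k\ge2\epsilon$ such that the tail of the above series from $k$ on is at most $d$. Induction on $j$ gives $h_j\ge\epsilon$ for all $j\ge k$. The run then has finite length.

Suppose now that $h_k\to0$. We have
$$P_j-P_k=P_j(I-P_k)-(I-P_j)P_k,\qquad(I-P_j)P_k=J_j^\dagger(J_j-J_k)P_k.$$
Therefore AS3 gives, for large $j$ and $k$,
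$$|p_j-p_k|\le\|g_j-g_k\|+\frac{2\kappa_{\rm H}}{\kappa_{\rm J}}\|J_j-J_k\|. \tag{3.13}$$
By (3.5), an $f$-iteration with $p_k\ge\epsilon$ and $k$ large has $\pi_k\ge\epsilon/2$. The previous paragraph thus applies with $p_k$ in place of $h_k$. It shows that $p_k\to0$ unless the run has finite length. □

**Theorem 3.7** *Suppose that AS1–AS3 hold and that the algorithm does not stop. Then either there is a subsequence along which*
$$a_k\to0\quad\text{and}\quad h_k>\kappa_{\rm c}, \tag{3.14}$$
*or all iterations are regular for some $\sigma>0$,*
$$\lim_{k\to\infty}\|c_k\|=\lim_{k\to\infty}\|P_kg_k\|=0,$$
*and every limit point of $\{x_k\}$ is first-order critical.*

**Proof.** If no subsequence satisfies (3.14), then AS3 and $h_k\le w_0$ show that all iterations are regular for some $\sigma>0$. For every $\epsilon\in(0,1]$, some $\tau$ satisfies (3.10). Theorem 3.5 therefore gives $\inf_k\chi_k=0$.

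If $\chi_k=0$ for some $k$, then $h_k=p_k=0$ by (3.5), and all later iterations have $n_j=r_j=0$ and $\chi_j=0$. Thus $\liminf\chi_k=0$ in every case, and $\liminf(h_k+p_k)=0$ by (3.5).

Lemma 3.6 applies because of (3.9). It gives the two limits unless the run has finite length. In that case $\{x_k\}$ converges, so $h_k\to0$, and then $p_k\to0$ by (3.13). Finally, the multipliers $-(J_k^T)^\dagger g_k$ are bounded by AS1 and AS3, so every limit point is critical. □

### 3.4 A "single limit" result

We now replace AS1 and AS2 by the following assumptions.

**AS4.** The continuously differentiable functions $f$ and $c$ are both real analytic or both semialgebraic, and $\{x_k\}$ and $\{G_k\}$ are bounded.

**AS5.** There is a $\kappa_{\rm s}>0$ such that $\|n_k\|\le\kappa_{\rm s}a_k$ for all $k$, and $\max[\|t_k\|,\|r_k\|]\le\kappa_{\rm s}\pi_k$ whenever $t_k\ne0$.

Under these assumptions the trial points are bounded, so AS1 and AS2 hold by compactness. We discuss AS5 in Section 3.6.

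We use the Łojasiewicz inequality in the following form. Let $\phi$ be real analytic, or continuously differentiable and semialgebraic, on a Euclidean space. Let $B$ be compact and $\phi_*\in\mathbb R$. Then there are $\alpha\in(0,1)$ and $\kappa,\epsilon_0>0$ such that

$$\|\nabla\phi(z)\|\ge\kappa|\phi(z)-\phi_*|^\alpha\quad\text{for all }z\in B\text{ with }|\phi(z)-\phi_*|\le\epsilon_0. \tag{3.15}$$

The local statement is due to Łojasiewicz (1963) for analytic functions, and Theorem 3.1 of Bolte, Daniilidis and Lewis (2007) covers both cases. The form (3.15) follows by taking a finite cover of $B\cap\phi^{-1}(\phi_*)$.

We first treat the case where the funnel does not close. Although $\theta_k$ is not monotone, we can integrate along the monotone sequence $\theta_k^{\max}$.

**Lemma 3.8** *Suppose that AS4 and AS5 hold and that $\theta_\infty=\lim_k\theta_k^{\max}>0$. Then $\sum_{k\in\mathcal C\cap\mathcal S}\|s_k\|<\infty$.*

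**Proof.** The first term in (2.12) attains the maximum only finitely often. For large $k\in\mathcal C\cap\mathcal S$ we therefore have
$$\theta_\infty\le\theta_{k+1}^{\max}<\theta_k\le\theta_k^{\max}.$$
Lemma 2.1 and AS5 give $\|s_k\|\le C\min[a_k,\Delta_k^c]$. By (2.11) and (2.1),
$$\theta_k-\theta_{k+1}^{\max}=(1-\kappa_{\rm tx2})(\theta_k-\theta_{k+1})\ge\kappa a_k\|s_k\|.$$
Inequality (3.15), applied to $\theta$ at the level $\theta_\infty$, gives $a_k\ge\kappa(\theta_k-\theta_\infty)^\alpha$. Hence
$$\|s_k\|\le C\,\frac{\theta_k-\theta_{k+1}^{\max}}{(\theta_k-\theta_\infty)^\alpha}\le C\int_{\theta_{k+1}^{\max}}^{\theta_k^{\max}}\frac{dt}{(t-\theta_\infty)^\alpha}.$$
The intervals of integration do not overlap, and $\alpha<1$. □

When the limit is feasible, $f_k$ may cross its limiting value infinitely often. The next lemma bounds the effect of these crossings, and it is where the logarithm in (1.2) arises. Call $\psi:\mathbb R_+\to\mathbb R_+$ *admissible* if it is nondecreasing, positive on $(0,\infty)$, and satisfies (1.2) in place of $\omega_t$. The powers $t^\alpha$ with $\alpha\in(0,1)$ are admissible. Admissibility is preserved by rescaling the argument or the value, and by taking the minimum of two functions.

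**Lemma 3.9** *Let $\psi$ be admissible, let $\{e_k\}$ be a bounded real sequence, and put $d_k=e_k-e_{k+1}$. Suppose that the $j$-th negative term of $\{d_k\}$, if it exists, is at least $-Mq^j$, where $M>0$ and $q\in(0,1)$. Then*
$$\sum_{k:\,d_k>0}\frac{d_k}{\max[\psi(|e_k|),\sqrt{d_k}]}<\infty.$$

**Proof.** The function $\tilde\psi(t)=\min[\psi(t/2),\sqrt{t/2}]$ is admissible. Define $\Phi(e)=\int_0^e dt/\tilde\psi(|t|)$ for $e\in\mathbb R$.

If $d_k>0$ and $t\in[e_{k+1},e_k]$, then $|t|\le2\max[|e_k|,d_k]$. Hence $\tilde\psi(|t|)\le\max[\psi(|e_k|),\sqrt{d_k}]$, and the $k$-th term of the series is at most $\Phi(e_k)-\Phi(e_{k+1})$.

Since $\{\Phi(e_k)\}$ is bounded, it remains to show that its increases are summable. The integrand defining $\Phi$ is even and nonincreasing in $|t|$, so the $j$-th increase is at most $2\Phi(Mq^j)$. Finally,
$$\sum_{j\ge1}\Phi(Mq^j)=\int_0^M\frac{\#\{j\ge1:Mq^j\ge t\}}{\tilde\psi(t)}\,dt\le\frac1{\log(1/q)}\int_0^M\frac{\log(M/t)}{\tilde\psi(t)}\,dt<\infty.\qquad\square$$

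We shall apply this lemma under either of two conditions.

**(A)** The function $\omega_t$ satisfies (1.2).

**(B)** The Jacobian $J$ is locally Lipschitz, the normal step is never skipped, and (2.7) holds at every iteration.

**Lemma 3.10** *Suppose that AS3–AS5 and one of (A) and (B) hold, and that all iterations are regular. Then there are $\mu\ge0$, an admissible $\omega$ and numbers $u_k>0$ such that, with $F_k=f_k+\mu h_k$ and $\nu_k=\pi_k+\omega(h_k)$,*
$$\|s_k\|\le Cu_k,\qquad u_k+h_k\le C\nu_k,\qquad F_k-F_{k+1}\ge\kappa\nu_ku_k \tag{3.16}$$
*for all large $k\in\mathcal F\cap\mathcal S$.*

**Proof.** Regularity excludes (3.14), so $h_k\to0$ by Theorem 3.7.

Under (A), take $\mu=0$, $\omega=\omega_t$ and $u_k=\min[\pi_k,\Delta_k]$. We have $t/\omega_t(t)\le\int_0^tds/\omega_t(s)\to0$ as $t\to0$. Hence $h_k\le\omega_t(h_k)<\pi_k$ for large $k\in\mathcal F$, and $\nu_k\le2\pi_k$. Also $\|s_k\|\le\min[\Delta_k,\kappa_{\rm n}h_k+\kappa_{\rm s}\pi_k]\le Cu_k$. The last bound in (3.16) follows from (3.3).

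Under (B), take $\omega(t)=\sqrt t$ and $u_k=\|t_k\|+h_k$. The first two bounds follow from (2.1) and AS5. By (3.6) and (3.7), $h_k-\bar h_k\ge\kappa h_k$. The Lipschitz condition gives $h_{k+1}\le\bar h_k+C(h_k^2+\|t_k\|^2)$. For large $k$ we thus have
$$h_k-h_{k+1}\ge\kappa h_k-C\pi_k\|t_k\|.$$
Since $\|t_k\|\le\min[\kappa_{\rm s}\pi_k,2\Delta_k]$, (3.3) gives $f_k-f_{k+1}\ge\kappa\pi_k\|t_k\|$. A sufficiently small $\mu>0$ then yields
$$F_k-F_{k+1}\ge\kappa(\pi_k\|t_k\|+h_k).$$
Finally, $\pi_k$ and $h_k$ are bounded, and $\|t_k\|\sqrt{h_k}\le\|t_k\|^2+h_k$. Hence $\nu_ku_k\le C(\pi_k\|t_k\|+h_k)$. □

We can now prove the main result.

**Theorem 3.11** *Suppose that AS3–AS5 and one of (A) and (B) hold. Then either Algorithm 2.1 stops at an infeasible stationary point, or*
$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|<\infty$$
*and $\{x_k\}$ converges to a point that is first-order critical or an infeasible stationary point.*

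**Proof.** Assume that the algorithm does not stop. If a subsequence satisfies (3.14), then $\theta_\infty\ge\frac12\kappa_{\rm c}^2$ and $h_k$ does not tend to zero. Lemmas 3.8 and 3.6 show that the run has finite length. By (3.14), its limit is an infeasible stationary point.

Otherwise, by Theorem 3.7, all iterations are regular, $h_k\to0$ and every limit point is critical. By (3.9), the successful $c$-iterations have finite total length, and by Lemma 3.6, $f_k$ tends to some $f_*$. With the notation of Lemma 3.10, it remains to show that $\sum u_k<\infty$ over $\mathcal F\cap\mathcal S$.

Put $e_k=F_k-f_*$, which tends to zero, and $d_k=e_k-e_{k+1}$. Let $\ell(x,y)=f(x)+\langle y,c(x)\rangle$, and consider large $k\in\mathcal F\cap\mathcal S$. The multipliers $y_k$ are bounded by (2.4) and AS3. Therefore
$$|\ell(x_k,y_k)-f_*-e_k|\le Ch_k,$$
and $\ell(x_k,y_k)\to f_*$. By (3.5), AS5 and (3.16), the gradient of $\ell$ with respect to $(x,y)$ satisfies
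$$\|\nabla\ell(x_k,y_k)\|\le\|r_k\|+Ch_k\le C\nu_k.$$

If $|\ell(x_k,y_k)-f_*|\ge\frac12|e_k|$, then (3.15) applied to $\ell$ gives $\nu_k\ge\kappa|e_k|^\alpha$. If not, then $h_k\ge\kappa|e_k|$, and so $\nu_k\ge\omega(\kappa|e_k|)$. In both cases
$$\nu_k\ge\psi(|e_k|),\qquad\text{where }\psi(t)=\min[\kappa t^\alpha,\omega(\kappa t)]\text{ is admissible}.$$
By (3.16), we have both $d_k\ge\kappa\nu_ku_k$ and $d_k\ge\kappa u_k^2>0$. Hence
$$u_k\le C\,\frac{d_k}{\max[\psi(|e_k|),\sqrt{d_k}]}.$$

For large $k$, the sequence $\{e_k\}$ can increase only at successful $c$-iterations. At these iterations $h_k$ decreases, so (3.4) bounds the increase by $Cw_k$. By (3.8), the $j$-th increase is at most $Cq^j$. Lemma 3.9, applied to a tail of $\{e_k\}$, completes the proof. □

### 3.5 A converse

**Theorem 3.12** *Let the parameters of Algorithm 2.1 be given, with $\kappa_{\rm n}\ge2$, and suppose that $\omega_t$ violates (1.2). Then there are a twice continuously differentiable semialgebraic problem, with four variables and two linear constraints, and a run satisfying AS1–AS5 whose limit points fill a segment of length one. The run uses exact Hessians and exact least-squares multipliers, and it never skips the normal step.*

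**Proof.** *The problem.* Write $x=(\xi,v,z_1,z_2)$ and let
$$c(x)=(z_1,z_2),\qquad f(x)=z_1-\tfrac12v^2\quad\text{for }|v|\le1.$$
The term in $v$ is extended to a bounded, semialgebraic $C^2$ function with bounded first and second derivatives. The run will stay in $|v|<1$.

With $G_k=\nabla^2f(x_k)$, both models are exact, so both radii can be kept equal to one. We have $a_k=h_k$ and $y_k=(-1,0)$. Moreover, $\pi_k=\|r_k\|$ is the absolute value of the $v$-coordinate of $x_k+n_k$. The decrease conditions in (2.1) and (2.6) hold as soon as $\delta_k^{c,n}\ge\frac14h_k^2$ and $\delta_k^{f,t}\ge\frac12\pi_k^2$.

*The scales.* The function $\tilde\omega(t)=\omega_t(t)+t$ also violates (1.2). This is clear if $\omega_t(t)\ge t$ near zero. Otherwise $\tilde\omega(t)\le2t$ for arbitrarily small $t$, and the integral over $[t/2,t]$ is then at least $\frac14\log(1/t)$.

For $i\ge2$, let $\zeta_i=2^{-i}$ and $v_i=\tilde\omega(2\zeta_i)\ge2\zeta_i$. The integral over $[2\zeta_i,4\zeta_i]$ is at most $2i\zeta_i/v_i$, so $\sum_ii\zeta_i/v_i=\infty$. Let $I=\{i:v_i^2\le\zeta_i/8\}$. For $i\notin I$ we have $\zeta_i/v_i\le\sqrt{8\zeta_i}$, and hence
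$$\sum_{i\in I}i\zeta_i/v_i=\infty.$$

Choose an integer $L\ge2$ so large that $b_j=2^{-Lj}$ satisfies
$$2b_j\le\kappa_{\rm B},\qquad 2b_j\le\min[\kappa_\Delta,\sqrt{\kappa_{\rm tt}}]\sqrt{\kappa_{\rm ca}\kappa_{\rm tx1}^j}\qquad(j\ge1). \tag{3.17}$$
Exchanging the order of summation gives
$$\sum_{j\ge1}\ \sum_{i\in I,\,i\ge2Lj}\frac{\zeta_i}{v_i}=\sum_{i\in I}\Big\lfloor\frac i{2L}\Big\rfloor\frac{\zeta_i}{v_i}=\infty.$$
We can therefore select finite nonempty sets $I_j\subseteq\{i\in I:i\ge2Lj\}$ such that
$$\sum_{j\ge1}\sum_{i\in I_j}\zeta_i/v_i=\infty. \tag{3.18}$$
For $i\in I_j$ we have $\zeta_i\le b_j^2\le\min[b_j/4,b_{j+1}]$ and $v_i\le b_j/\sqrt8$.

*The run.* It starts at $(0,0,-b_1,0)$ and consists of cycles $j=1,2,\dots$. Cycle $j$ starts with $(v,z_1,z_2)=(0,-b_j,0)$ and has three parts. The coordinate $\xi$ changes only where indicated.

(a) Let $i=\min I_j$, and take one step $s_k$ to $(v,z_1,z_2)=(v_i,\zeta_i,\zeta_i)$. Set $t_k=0$ if $v_i\le\omega_t(b_j)$, and $t_k=(0,0,-v_i^2,0)$ otherwise. Set $n_k=s_k-t_k$. Then $\pi_k=v_i$, so this choice agrees with (2.5).

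We have $b_j\le\|s_k\|\le\|n_k\|\le2b_j$ and $\|c_k+J_kn_k\|\le2\zeta_i\le b_j/2$. Thus (2.1) and (2.3) hold. Also $\delta_k^c\ge\delta_k^{c,n}$, which gives (2.7). If $t_k\ne0$, then $\delta_k^{f,t}=v_i^2$, so (2.6) holds, while (2.8) fails because $\delta_k^f<0$. The tangential step is kept since $\|t_k\|\le\|n_k\|$. In both cases we obtain a successful $c$-iteration.

(b) For each $i\in I_j$ in increasing order, take $N_i=\lfloor\zeta_i/(4v_i^2)\rfloor$ steps
$$s_k=(\pm v_i,0,-v_i^2,-v_i^2).$$
Then take one step to $(v,z_1,z_2)=(v_{i'},\zeta_{i'},\zeta_{i'})$, where $i'$ is the next element of $I_j$, or to $(\zeta_i,0,0)$ if there is none.

Each of these steps starts with $v=v_i$ and $z_1=z_2\in[\frac34\zeta_i,\zeta_i]$. Use $n_k=(0,0,0,-z_2)$ and $t_k=s_k-n_k$. Then $\delta_k^{c,n}=\frac14h_k^2$, and $\pi_k=v_i>\omega_t(h_k)$ because $h_k\le2\zeta_i$. The normal step does not change $f$, so $\delta_k^f=\delta_k^{f,t}$. This decrease equals $v_i^2$ for the first $N_i$ steps, and it is at least $\frac14\zeta_i-\frac12v_i^2\ge v_i^2$ for the last one. Finally, $\|s_k\|\le2v_i$ and $\|t_k\|\le3v_i$.

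(c) Now $z_1=z_2=0$, and $v\le b_{j+1}$ is a power of two. Double $v$ at each iteration until $v=b_{j+1}$, and then step to $(v,z_1,z_2)=(0,-b_{j+1},0)$. At these iterations $n_k=0$ satisfies (2.1), and $\pi_k=v>0=\omega_t(h_k)$. Also $\delta_k^f=\delta_k^{f,t}\ge v^2$ and $\|t_k\|\le2v$.

Throughout cycle $j$, the norms of the normal steps, of the full steps and of the constraints at trial points are at most $2b_j$. Inductively, at most $j$ successful $c$-iterations have occurred, so $\theta_k^{\max}\ge\kappa_{\rm ca}\kappa_{\rm tx1}^j$. Thus (3.17) ensures (2.3), (2.9) and (2.10), and every step in (b) and (c) is a successful $f$-iteration. AS5 holds with $\kappa_{\rm s}=3$.

*The limit points.* The coordinates $v$, $z_1$ and $z_2$ tend to zero, as do the increments of $\xi$. Since $N_iv_i\ge\zeta_i/(8v_i)$, (3.18) shows that the absolute values of these increments have an infinite sum. Choose the sign $+$ until $\xi\ge1$, then the sign $-$ until $\xi\le0$, and so on. The iterates are bounded, and their set of limit points is $[0,1]\times\{(0,0,0)\}$. □

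For $\kappa_{\rm n}\ge2$, condition (1.2) is therefore necessary and sufficient for the convergence of all infinite runs that satisfy AS3–AS5.

### 3.6 Comments

1. The function $t^\beta$ satisfies (1.2) exactly when $\beta<1$. A function equal to $t\log^p(1/t)$ near zero satisfies it exactly when $p>2$. Integrability of $1/\omega_t$ is thus not enough.

2. Suppose that $g$ and $J$ are Hölder continuous with exponent $\gamma\in(0,1]$, that (3.12) holds, and that $\omega_t(t)=t^\beta$ with $\beta\in[\frac12,1]$. Then $\tau=\lambda\epsilon$ satisfies (3.10), and Theorem 3.5 gives $K=O(\epsilon^{-1-1/\gamma})$. The algorithm does not need to know $\gamma$. If $\omega_y=O(\omega_t^2)$, then $\chi_K<\epsilon$ implies $\|c_K\|<\epsilon^{1/\beta}$ and $\|g_K+J_K^Ty_K\|=O(\epsilon)$. For $\gamma=1$ we recover the order $\epsilon^{-2}$ known for other methods. Every $\beta\in[\frac12,1)$ gives both this bound and condition (A).

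3. For a regular run covered by Theorem 3.11 under (A), the proof shows that $\sum_{\mathcal F\cap\mathcal S}\min[\pi_k,\Delta_k]<\infty$. Using this in place of (3.9) improves the bounds of Theorem 3.5 to $C/\varrho(\tau)$. In the setting of the previous comment with $\gamma=1$ and $\beta<1$, this is $O(\epsilon^{-1})$. The constant now depends on the run.

4. AS5 restricts the choice of steps, not the problem. Its bound on $r_k$ follows from (2.5) and (3.5) if $\omega_y=O(\omega_t^2)$. Its other bounds hold, for example, for the normal step of length $\min[a_k/(1+\|J_k\|^2),\Delta_k^c]$ along $-J_k^Tc_k$ and the tangential step of length $\min[\pi_k/(1+\|G_k\|),(1-\kappa_{\rm B})\Delta_k]$ along $-r_k$. With exact multipliers and $\kappa_{\rm tC}\le\frac12(1-\kappa_{\rm B})$, these steps satisfy (2.1), (2.6) and (2.7).

5. Some restriction on the steps is needed even without constraints. For $f(\xi,v)=\frac12v^2$, the divergent iteration $(\xi,v)\mapsto(1-\xi,v/2)$, started at $(0,1)$, is a run of the algorithm with exact Hessians, radii equal to two and $\kappa_{\rm tC}\le\frac34$.

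## 4 Conclusion and perspectives

The convergence theorem for the trust-funnel method remains true for uniformly continuous first derivatives, and it can be made quantitative. On analytic or semialgebraic problems, under AS3–AS5, the iterates converge whenever (1.2) holds, whether or not the limit is feasible. No weaker condition on $\omega_t$ gives this guarantee for all parameter values.

We have not established a rate of convergence for the iterates, and we do not know whether AS3 can be removed from Theorem 3.11. Extending the finite-length argument to funnel methods for inequality constraints is another natural question.
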